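\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newtheorem*{setting}{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Imit}{\mathrm{Imit}}
\newcommand{\Innov}{\mathrm{Innov}}
\newcommand{\Exit}{\mathrm{Exit}}
\newcommand{\pulse}{\textsf{pulse}}
\newcommand{\relay}{\textsf{relay}}

\title{Must Opinion Dynamics Imitate?\\
The Message Size of Memoryless No-Regret Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memoryless agents in the GOSSIP model can jointly learn an $m$-armed bandit by copying one another. Copying requires messages that name an action, and hence $\log_2 m$ bits. We ask whether this is necessary, and determine the required message size to within one bit.

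For adversarial rewards it is necessary. We prove that every memoryless protocol with small regret is approximately an imitation rule. It follows that any protocol with fewer than $m/2$ distinct messages has linear regret, for every population size and horizon. For binary rewards this threshold is tight up to one message. If messages depend only on the sender's action, the threshold is exactly $m$.

For stationary rewards it is not necessary. For every $m$, a population of $n$ agents achieves long-run average regret $O((\log m)/n)$ with \emph{one-bit} messages. With nine distinct messages, it reaches permanent consensus on the best action in $o(\sqrt n)$ rounds with high probability, when the gap is constant and $m=n^{o(1)}$.
\end{abstract}

\section{Introduction}

In a cooperative bandit problem, $n$ agents face the same $m$ actions and learn from one another's experience. The agents can be very weak. Celis, Krafft and Vishnoi~\cite{CKV17} and Su, Zubeldia and Lynch~\cite{SZL19} showed that a population can find a good action even if each member remembers only its latest choice. Lazarsfeld and Alistarh~\cite{LA23} studied such \emph{opinion dynamics} in the GOSSIP model, where each agent hears from one random partner per round. In their $\beta$-adopt protocol, an agent copies its partner with probability proportional to the partner's reward. They related this rule to multiplicative weights and analyzed it for both stationary and adversarial rewards.

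The GOSSIP model economizes on the number of messages. We study what those messages have to contain. All of the protocols above work by imitation, so their messages name an action. An agent with memory could try to assemble a name from short pieces, but a memoryless agent has nowhere to keep the pieces. This suggests that $\log_2 m$ bits are unavoidable. We show that this is true for adversarial rewards and false for stationary ones.

\subsection{Problem Setting}

We use the model of~\cite{LA23}, with rewards scaled to $[0,1]$.

\begin{setting}
There are $m\ge2$ actions and $n$ agents, with $n/m$ agents initially on each action. In each round $t=0,\dots,T-1$:
\begin{enumerate}
\item[(i)] Each agent plays its current action. We write $p^t_j$ for the fraction playing $j$.
\item[(ii)] A reward vector $g^t\in[0,1]^m$ is drawn. All agents playing $j$ observe $g^t_j$.
\item[(iii)] Each agent pulls a message from an independent, uniformly random agent (possibly itself) and selects its next action.
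\end{enumerate}
\end{setting}

Performance is measured by the population-level regret
\[
R(T):=\max_{j\in[m]}\ \sum_{t<T}\E\big[g^t_j-\langle p^t,g^t\rangle\big].
\]
Rewards are \emph{adversarial} if the law of $g^t$ may depend on the past, including $p^t$, as in~\cite{LA23}. They are \emph{stationary} if the vectors $g^t$ are i.i.d.\ with some mean $\mu$. In that case we write $\Delta_j:=\max_k\mu_k-\mu_j$, and $\Delta$ for the gap between the two largest means. The best action may have any label.

\paragraph{Algorithmic focus: memoryless protocols with few messages}
We make the message explicit in the memoryless and time-independent protocols of~\cite{LA23}.

\begin{definition}[$s$-symbol protocol]
An \emph{$s$-symbol protocol} consists of two probability kernels $M$ and $U$. When an agent with action $k$ and reward $b$ is pulled, it sends the symbol $c\in[s]$ with probability $M(c\mid k,b)$. An agent with action $i$ and reward $a$ that receives $c$ moves to $j$ with probability $U(j\mid i,a,c)$. All coins are fresh and private. The protocol is \emph{reward-free} if $M$ does not depend on $b$.
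\end{definition}

The kernels may depend arbitrarily on $n$, $m$ and $T$, and they need not treat the actions symmetrically. We say that \emph{$s$ symbols suffice} for a class of rewards if, for every $\eps>0$, there are $n$, $T$ and an $s$-symbol protocol with $R(T)\le\eps T$ on the whole class. For example, $\beta$-adopt can be run with $m+1$ symbols: send one's action with probability $\beta b$, and a blank otherwise. Our first question is:
\begin{center}
(Q1) \emph{How many symbols does memoryless no-regret learning need?}
\end{center}

\paragraph{Best-action consensus}
For stationary rewards, a stronger goal is that all agents reach the best action and stay there forever. Every agent must then end up holding the same $\log_2m$-bit label.
\begin{center}
(Q2) \emph{Is fast best-action consensus possible with a number of symbols independent of $m$?}
\end{center}

\subsection{Our Contributions}

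We answer (Q1) to within one bit, and we answer (Q2) positively.

\begin{mdframed}
\textbf{Main Results (Informal).} The least number of symbols that suffice is:
\begin{center}
\begin{tabular}{lll}
adversarial, reward-free messages & exactly $m$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
adversarial, rewards in $\{0,1\}$ & $\lceil m/2\rceil$ or $\lceil m/2\rceil+1$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
adversarial, rewards in $[0,1]$ & between $\lceil m/2\rceil$ and $m$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
stationary & exactly $2$ & Theorem~\ref{thm:pulse}
\end{tabular}
\end{center}
Moreover, nine symbols give best-action consensus in $o(\sqrt n)$ rounds with high probability, when $\Delta$ is constant and $10\le m\le n^{o(1)}$ (Theorem~\ref{thm:relay}).
\end{mdframed}

We add three remarks.
\begin{itemize}
\item The lower bounds hold for every $n$ and $T$, so additional agents or rounds cannot make up for short messages. When $T$ is logarithmic in $n$, as in the adversarial theorem of~\cite{LA23}, they hold even for a reward sequence fixed in advance.
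\item The lower bounds come from a converse to the imitation results above: small adversarial regret \emph{forces} imitation (Theorem~\ref{thm:imitate}). In particular, for $m\ge3$, agents that share only their rewards have linear regret, however precisely they report them.
\item Our two stationary protocols are reward-free, and their alphabets do not grow with $m$. They pay for this in speed, and they need to know $n$.
\end{itemize}

\paragraph{Summary of techniques}
For the lower bounds, we use the regret guarantee to steer the population into states of our choice. Conservation of agents in three such states constrains the transition probabilities. Only ratios of probabilities appear, so the argument covers protocols whose rules run on very different time scales. For the stationary upper bounds, we let the population travel through the actions as one group. Its split between two neighboring actions serves as a shared counter.

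\paragraph{Structure of paper}
Section~\ref{sec:overview} states the protocols and theorems, and Section~\ref{sec:discussion} lists open problems. Sections~\ref{sec:lower}--\ref{sec:relay} contain the proofs.

\subsection{Other Related Work}

\paragraph{Cooperative bandits}
The bounded-memory protocols of~\cite{CKV17,SZL19,LYW22,LA23} all transmit the identity of an action. So does the protocol of Sankararaman, Ganesh and Shakkottai~\cite{SGS19}, which is designed for low communication. Recent work on distributed adversarial bandits~\cite{QZC26} and on one-bit feedback~\cite{LMJS26} allows the learners to keep state. We know of no earlier lower bound on message size for memoryless bandit protocols, and of no earlier such protocol with $o(\log m)$-bit messages.

\paragraph{Short messages in distributed dynamics}
Boczkowski, Korman and Natale~\cite{BKN17} solve clock synchronization and bit dissemination with three-bit messages. Amir et al.~\cite{AAD20} simulate general population protocols with constant-size messages. Both rely on internal memory, such as clocks or buffers, which our agents lack.

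\paragraph{Why imitate?}
The closest precedent for Theorem~\ref{thm:imitate} is due to Schlag~\cite{Sch98}. He proved that a rule must be imitative if it never lowers the expected average payoff, in any bandit and from any population state. That is an exact condition on each single step. Our hypothesis is approximate and cumulative, and concerns one initial state. Theorems~\ref{thm:pulse} and~\ref{thm:relay} show that the long-run form of Schlag's requirement, success in every stationary bandit, does not require observing the partner's action.

\paragraph{Finite memory and rare transitions}
Leaving an action only after an unlikely run of evidence is an idea of Robbins~\cite{Rob56} and of Cover and Hellman~\cite{CH70}. Both of our stationary protocols use this kind of exponential amplification. The Gibbs law in Section~\ref{sec:pulse} is familiar from imitation processes with rare mutations~\cite{SH05,FI06}. The new point is that it can be produced with one-bit messages.

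\section{Technical Overview}\label{sec:overview}

\paragraph{Notation}
We write $x_j$ for the number of agents on action $j$, and $p(B):=\sum_{j\in B}p_j$. For stationary rewards, $\ell_j:=2-\mu_j\in[1,2]$. ``With high probability'' means with probability $1-n^{-\Omega(1)}$. We fix $C_0:=2^{25}$ and do not optimize constants or exponents.

\subsection{Small Regret Forces Imitation}

An \emph{encounter} $(i,a;k,b)$ consists of a receiver with action $i$ and reward $a$, and a sender with action $k$ and reward $b$. The receiver then moves to $j$ with probability
\begin{equation}\label{eq:kernel}
P(j\mid i,a;k,b):=\sum_c M(c\mid k,b)\,U(j\mid i,a,c).
\end{equation}
Call the encounter \emph{feasible} if $a,b\in\{0,1\}$, and $a=b$ whenever $i=k$. Taking maxima over feasible encounters, define
\[
\Imit_j:=\max_{i\ne j,\ k=j}P(j\mid i,a;k,b),
\qquad
\Innov_j:=\max_{i\ne j,\ k\ne j}P(j\mid i,a;k,b).
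\]
These are the largest probabilities of switching to $j$ when the partner does, and does not, play $j$.

\begin{theorem}[Imitation is necessary]\label{thm:imitate}
Let $n$, $T$ and $s$ be arbitrary, and let $\eps<1/C_0$. Suppose a protocol has $R(T)\le\eps T$ against every adversary with binary rewards. Then every action $j$ satisfies
\[
\Imit_j>0\qquad\text{and}\qquad \Innov_j\le C_0\,\eps\cdot\Imit_j .
\]
\end{theorem}

\paragraph{Proof sketch}
An adversary can hold a low-regret population on any one or two actions. If it holds the population on the pair that innovates $j$ most often, then $j$ must stay rare. So some encounter removes agents from $j$ about $1/\eps$ times faster than innovation supplies them. The adversary can also hold the population on $j$ and the partner in that encounter. Then $j$ must stay common despite this drain, and only imitation can replace the losses.

\subsection{Main Result: Message Size for Adversarial Rewards}

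If there are few symbols, then some action is not among the most likely senders of any of them. Whatever response it triggers, another action triggers with comparable probability. Together with Theorem~\ref{thm:imitate}, this gives the lower bound.

\begin{theorem}\label{thm:lower}
Let $n$ and $T$ be arbitrary. For every $s$-symbol protocol, some adversary with binary rewards forces:
\begin{enumerate}
\item[(a)] $R(T)\ge T/(C_0s)$, if $s<m/2$;
\item[(b)] $R(T)\ge T/(C_0s)$, if $s<m$ and the protocol is reward-free;
\item[(c)] $R(T)\ge e^{-\lambda}T/C_0$, if $m\ge3$ and $M(c\mid k,b)\ge e^{-\lambda}M(c\mid k',b)$ for all $c,k,k',b$.
\end{enumerate}
If $n\ge m4^T$, each bound holds up to an additive $1$ for a reward sequence fixed in advance.
\end{theorem}

The condition in (c) is $\lambda$-local differential privacy for the sender's action. The case $\lambda=0$ covers messages that depend only on the reward.

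The factor $2$ between (a) and (b) is not an artifact. Agents with different rewards must be playing different actions, and this lets two actions share a name.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] If $n\ge m4^T$, some reward-free $m$-symbol protocol has $R(T)\le2\sqrt{T\ln m}+1$ against every adversary.
\item[(b)] For adversarial rewards in $\{0,1\}$, $\lceil m/2\rceil+1$ symbols suffice.
\end{enumerate}
\end{theorem}

Part (a) is a minor variant of the adversarial bound of~\cite{LA23}, included to fix the exact threshold.

\subsection{Short Messages for Stationary Rewards}

Our first protocol places the actions on a line. An agent's position determines how \emph{often} it signals. Signals push agents up, and agents drift down on their own.

\begin{protocol}[\pulse]
The parameters are a large $C$ and a small $\beta$. Let $\Gamma:=n!\,C^n$. An agent on $k$ sends $1$ with probability $\Gamma^{k-m}$, and $0$ otherwise. An agent on $j$ with reward $g$ moves
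\begin{itemize}
\item to $j-1$ with probability $\beta(2-g)$, if $j>1$;
\item to $j+1$ with probability $\beta(2-g)\,nC\,\Gamma^{m-j-1}$, if $j<m$ and it received $1$.
\end{itemize}
It stays with the remaining probability.
\end{protocol}

\begin{theorem}\label{thm:pulse}
For all $m$ and $n$ there are $C$, $\beta$ and $T_0$ such that \pulse{} has $R(T)\le\frac{3\ln m}{n}\,T$ for all $T\ge T_0$ and all stationary rewards. In contrast, every one-symbol protocol has $R(T)\ge T/40$ for some stationary rewards.
\end{theorem}

This settles the number of symbols, but $T_0$ is very large. Our second protocol is faster and makes consensus permanent. It places the actions on a cycle, with labels read modulo $m$. Give each of the actions $1,2,3,4$ a color of its own, and give $j\in\{5,\dots,m\}$ the color $j\bmod5$. Write $\chi(j)$ for the color of $j$. There are nine colors, and any five consecutive actions on the cycle have distinct colors.

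\begin{protocol}[\relay]
The parameter is an integer $K$. Let
\[
L:=\ln K,\qquad \alpha:=\frac1{K^3\ln n},\qquad \beta:=\frac1{K^8\ln^2n}.
\]
Each agent sends the color of its action. An agent on $j$ with reward $g$ that receives $c$ acts as follows, and otherwise stays.
\begin{itemize}
\item \emph{Catch up:} if $c=\chi(j+2)$, move to $j+1$ with probability $\alpha$.
\item \emph{Follow:} if $c=\chi(j+1)$, move to $j+1$ with probability $\beta$.
\item \emph{Lead:} if $c=\chi(j-1)$, move to $j+1$ with probability $\beta L(2-g)/n$.
\item \emph{Reset:} if $j\notin\{1,2,3\}$ and $c\notin\{\chi(j-2),\dots,\chi(j+2)\}$, move to action $2$.
\end{itemize}
\end{protocol}

We assume $m\ge10$, since otherwise nine symbols can name every action.

\begin{theorem}\label{thm:relay}
Let $10\le m\le K$ and $n\ge K^4$. There is $\tau=O(K^{11}\log^3n)$ such that, for all stationary rewards, \relay{} satisfies:
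\begin{enumerate}
\item[(a)] with probability $1-O(mK^{-\Delta/2})$, all agents play the best action in every round $t\ge\tau$;
\item[(b)] $R(T)\le\tau+O(T\log m/\log K)$ for every $T$, with no assumption on the gap.
\end{enumerate}
\end{theorem}

The choice $K=\lfloor n^{1/24}\rfloor$ needs no knowledge of $\Delta$. It gives best-action consensus in $o(\sqrt n)$ rounds with probability $1-O(mn^{-\Delta/48})$.

\paragraph{Proof sketch}
Resets first gather everyone on three consecutive actions. The group then moves around the cycle. While it moves from $k-1$ to $k$, the rates of leading and of following are both proportional to $x_{k-1}x_k$, and their ratio is $L\ell_k/n$. Hence all $n$ agents arrive at $k$ before anyone leaves it with probability about $e^{-L\ell_k}$. If that happens, everyone hears only their own color and the motion stops for good. The final action is therefore roughly a sample from the weights $e^{L\mu_k}$.

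\section{Discussion and Open Problems}\label{sec:discussion}

Imitation handles stationary and adversarial rewards with the same rule. Message size separates the two settings: the first needs one bit, and the second needs $\log_2m-O(1)$. Several questions remain.
\begin{itemize}
\item Below the threshold, we prove average regret $\Omega(1/s)$. Is it $\Omega(1)$? If so, even a fixed accuracy would require messages that name actions.
\item For adversarial rewards in $[0,1]$, are exactly $m$ symbols needed?
\item For a fixed error probability, our bound for \relay{} is $m^{O(1/\Delta)}\log^3n$ rounds. Can a constant alphabet achieve $\mathrm{poly}(m,1/\Delta,\log n)$?
\item For reward sequences fixed in advance, our lower bound assumes $n\ge m4^T$. We do not know the threshold against such sequences at longer horizons.
\end{itemize}

\section{Details on Lower Bounds}\label{sec:lower}

\subsection{Steering the Population}

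For $B\subseteq[m]$ with $|B|\in\{1,2\}$, the \emph{steering adversary} $\mathcal A_B$ draws the rewards of round $t$ as independent Bernoulli variables with means
\[
\mu^t_j:=\tfrac14+\tfrac14\one\{j\in B\}+\tfrac14\one\{j\in B,\ p^t_j<\tfrac14\}\ \in\ [\tfrac14,\tfrac34].
\]
Call round $t$ \emph{full} if $p^t_j\ge1/4$ for all $j\in B$. The next lemma is in the spirit of the reduction from approachability to no-regret learning~\cite{ABH11}.

\begin{lemma}\label{lem:steer}
If $R(T)\le\eps T$ against $\mathcal A_B$, then
\[
\sum_{t<T}\E[1-p^t(B)]\le4\eps T
\qquad\text{and}\qquad
\sum_{t<T}\Pr[t\text{ is not full}]\le16\eps T .
\]
\end{lemma}

\begin{proof}
Let $u$ be the uniform distribution on $B$. Since $u_j\ge1/2$ on $B$,
\[
\langle u-p^t,\mu^t\rangle
=\tfrac14\big(1-p^t(B)\big)+\tfrac14\sum_{j\in B:\ p^t_j<1/4}(u_j-p^t_j)
\ \ge\ \tfrac14\big(1-p^t(B)\big)+\tfrac1{16}\one\{t\text{ is not full}\}.
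\]
The expected sum of the left side is an average of regrets against fixed actions, so it is at most $R(T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:imitate}}

We use the hypothesis only for the steering adversaries. For $T=1$ and $|B|=1$, Lemma~\ref{lem:steer} would give $\eps\ge1/8$. Hence $T\ge2$. Fix $j$, and set
\[
A:=\max(\Imit_j,\Innov_j),\qquad
\Exit_j:=\max_{(j,a;k,b)\text{ feasible}}\big(1-P(j\mid j,a;k,b)\big).
\]

\paragraph{Conservation of agents}
Let $w_t:=(T-1-t)/T\in[0,1]$, so that $T/4\le\sum_{t<T}w_t\le T/2$. For a given adversary, let $F^+_t$ and $F^-_t$ be the expected fractions of agents that enter and leave $j$ in round $t$. Put $F^\pm:=\sum_tw_tF^\pm_t$ and $\bar p:=\frac1T\sum_t\E[p^t_j]$. Averaging the identity $\E[p^t_j]=1/m+\sum_{r<t}(F^+_r-F^-_r)$ over $t<T$ gives
\begin{equation}\label{eq:flow}
\bar p-1/m=F^+-F^- .
\end{equation}
With binary rewards only feasible encounters occur, so
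\begin{equation}\label{eq:flowupper}
F^+\le A\sum_tw_t\,\E[1-p^t_j],\qquad F^-\le\Exit_j\sum_tw_t\,\E[p^t_j].
\end{equation}

Now take a feasible encounter $(i,a;k,b)$ and the adversary $\mathcal A_{\{i,k\}}$. In a full round $p^t_ip^t_k\ge1/16$. Given the past, $(g^t_i,g^t_k)=(a,b)$ has probability at least $1/16$. By Lemma~\ref{lem:steer}, $\sum_tw_t\Pr[t\text{ is full}]\ge T/4-16\eps T\ge T/8$. Therefore
\begin{equation}\label{eq:flowlower}
\sum_tw_t\,\E\big[\text{fraction of agents having this encounter in round }t\big]\ \ge\ 2^{-11}T .
\end{equation}
We apply these facts to three adversaries.

\paragraph{Step 1: agents can enter $j$}
Use $\mathcal A_{\{j\}}$. By Lemma~\ref{lem:steer}, \eqref{eq:flow} and~\eqref{eq:flowupper},
\[
\tfrac12-4\eps\le\bar p-1/m\le F^+\le4\eps AT .
\]
Hence $AT\ge1$.

\paragraph{Step 2: exits are not much faster than entries}
Let $(j,a;k,b)$ attain $\Exit_j$, and use $\mathcal A_{\{j,k\}}$. By \eqref{eq:flowlower}, \eqref{eq:flow}, \eqref{eq:flowupper} and Step 1,
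\[
2^{-11}T\,\Exit_j\le F^-\le F^++\tfrac12\le\tfrac12AT+\tfrac12\le AT .
\]
Hence $\Exit_j\le2^{11}A$.

\paragraph{Step 3: innovation is slow}
Let $(i,a;k,b)$ attain $\Innov_j$, and use $\mathcal A_{\{i,k\}}$. Since $j\notin\{i,k\}$, Lemma~\ref{lem:steer} gives $\bar p\le4\eps$. Thus
\[
2^{-11}T\,\Innov_j\le F^+\le\bar p+F^-\le4\eps+4\eps T\,\Exit_j\le4\eps(1+2^{11})AT .
\]
So $\Innov_j\le C_0\eps A$. Since $A>0$ and $C_0\eps<1$, this gives $\Innov_j<A$, and therefore $A=\Imit_j$. \qed

\subsection{The Mean-Field Process}

For a protocol and a reward vector $g$, define
\[
\Phi_g(p):=\sum_{i,k}p_ip_k\,P(\cdot\mid i,g_i;k,g_k).
\]
The \emph{mean-field process} is given by $q^0:=p^0$ and $q^{t+1}:=\Phi_{g^t}(q^t)$. The following is the coupling of~\cite{CKV17,LA23}, for a general protocol.

\begin{lemma}\label{lem:couple}
If $n\ge m4^T$, then $\sum_{t<T}\E\|p^t-q^t\|_1\le1$ against every adversary.
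\end{lemma}

\begin{proof}
We have $\|\Phi_g(p)-\Phi_g(q)\|_1\le\|p\otimes p-q\otimes q\|_1\le2\|p-q\|_1$. Given the past and $g^t$, the agents move independently. So $p^{t+1}_j$ has mean $\Phi_{g^t}(p^t)_j$ and variance at most $\Phi_{g^t}(p^t)_j/n$. By Cauchy--Schwarz, $\E\|p^{t+1}-\Phi_{g^t}(p^t)\|_1\le\sqrt{m/n}$. Induction gives $\E\|p^t-q^t\|_1\le(2^t-1)\sqrt{m/n}$, and these terms sum to at most $2^T\sqrt{m/n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each case we find $j$ with $\Innov_j\ge\rho\,\Imit_j$, where $\rho=1/s$ in (a) and (b), and $\rho=e^{-\lambda}$ in (c). The proof of Theorem~\ref{thm:imitate} then shows that one of the finitely many steering adversaries forces $R(T)\ge\rho T/C_0$.

\emph{(a)} For each symbol $c$, mark two distinct actions $k$ with the largest values of $\max_{b\in\{0,1\}}M(c\mid k,b)$. Since $2s<m$, some action $j$ is never marked. Let $(i,a;j,b)$ attain $\Imit_j$. By~\eqref{eq:kernel}, some symbol $c$ satisfies
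\[
M(c\mid j,b)\,U(j\mid i,a,c)\ge\Imit_j/s .
\]
One of the two actions marked for $c$ differs from $i$. Call it $k$, and choose $b'\in\{0,1\}$ with $M(c\mid k,b')\ge M(c\mid j,b)$. The encounter $(i,a;k,b')$ is feasible and $i,k\ne j$. Hence $\Innov_j\ge\Imit_j/s$.

\emph{(b)} Mark only one most likely sender of each symbol, and argue as in (a). Now $k=i$ is possible. But $M$ ignores the reward, so we may take $b'=a$, which is always feasible.

\emph{(c)} Take any $j$, let $(i,a;j,b)$ attain $\Imit_j$, and pick $k\notin\{i,j\}$. By~\eqref{eq:kernel}, $P(j\mid i,a;k,b)\ge e^{-\lambda}\Imit_j$.

\emph{Fixed sequences.} The proofs of Lemma~\ref{lem:steer} and Theorem~\ref{thm:imitate} apply unchanged to $q^t$, with fractions of agents read as masses and the steering adversaries reacting to $q^t$. So there are an adversary and an action $j'$ for which $\sum_t(g^t_{j'}-\langle q^t,g^t\rangle)$ has expectation at least $\rho T/C_0$. This sum is a function of the reward sequence alone, so some fixed sequence attains the bound. Play that sequence against the $n$ agents and apply Lemma~\ref{lem:couple}. \qed

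\begin{remark}
Part (a) uses only that the factors in~\eqref{eq:kernel} are nonnegative. In a two-way conversation with private coins, the probability of each transcript factors in the same way. So (a) still holds if the receiver may talk back before it moves, with $s$ the number of transcripts. Private coins are essential. With a shared random index $k$, the sender could use one bit to say whether it plays $k$, which simulates imitation at $1/m$ of the speed.
\end{remark}

\section{Details on Upper Bounds for Adversarial Rewards}\label{sec:upper}

We use the standard potential argument of~\cite{CMS07}. Suppose $y_0\ge1/m$ and $y_{t+1}=y_t(1+\beta r_t)\le1$, where $|r_t|\le1$ and $\beta\le1/2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have
\begin{equation}\label{eq:prod}
\sum_{t<T}r_t\le\frac{\ln m}{\beta}+\beta T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $n\ge m4^T$. By Lemma~\ref{lem:couple}, it is enough to bound the regret of $q^t$ on every reward sequence.

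\emph{(a)} The claim is trivial for $T\le4\ln m$. Otherwise set $\beta:=\sqrt{(\ln m)/T}$. Each agent sends its action, and a receiver with reward $a$ copies it with probability $\beta(1-a)$. This is imitation driven by dissatisfaction~\cite{BW96}. It gives
\[
q^{t+1}_j=q^t_j\big(1+\beta(g^t_j-\langle q^t,g^t\rangle)\big),
\]
and~\eqref{eq:prod} applies.

\emph{(b)} Partition the actions into $\lceil m/2\rceil$ groups of size at most two. Call the two members of a group siblings. An agent sends the name of its group if its reward is $1$, and a blank otherwise. Fix $\kappa>0$, and for large $T$ set $\beta:=\kappa/T$ and $\alpha:=T^{-1/2}$. A receiver makes at most one of the following moves:
\begin{itemize}
\item on hearing the name of another group, it moves to a fixed member of that group with probability $\beta$;
\item on hearing the name of its own group while its own reward is $0$, it moves to its sibling with probability $\alpha$;
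\item whatever it hears, it moves to its sibling (if any) with an additional probability $\beta$.
\end{itemize}

Fix an action $j$. Let $Q_t$ be the mass of its group under $q^t$, and let $G_t$ be the mass-weighted average reward in that group. The group gains $\beta(1-Q_t)Q_tG_t$ and loses $\beta Q_t(\langle q^t,g^t\rangle-Q_tG_t)$. So $Q_{t+1}=Q_t(1+\beta(G_t-\langle q^t,g^t\rangle))$, and~\eqref{eq:prod} gives
\begin{equation}\label{eq:group}
\sum_t\big(G_t-\langle q^t,g^t\rangle\big)\le\frac{T\ln m}{\kappa}+\kappa .
\end{equation}

It remains to bound the sum of $r_t:=g^t_j-G_t$, which vanishes unless $j$ has a sibling $j'$. In that case,
\[
q^{t+1}_j\ \ge\ (1-2\beta)q^t_j+\alpha q^t_jq^t_{j'}(g^t_j-g^t_{j'})+\beta q^t_{j'}
\ =\ q^t_j(1-2\beta+\alpha Q_tr_t)+\beta q^t_{j'} .
\]
For large $T$, this implies both $q^{t+1}_j\ge\beta Q_t$ and
\[
r_t\le\frac{\ln q^{t+1}_j-\ln q^t_j}{\alpha Q_t}+2\alpha+\frac{4\beta}{\alpha Q_t}.
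\]
Let constants depend on $m$ and $\kappa$. We have $Q_t\ge e^{-2\kappa}/m$, and so $|1/Q_{t+1}-1/Q_t|=O(1/T)$ and $|\ln q^t_j|=O(\log T)$. Summation by parts gives $\sum_tr_t=O(\sqrt T\log T)$. Add~\eqref{eq:group}, and take first $\kappa$ and then $T$ large.
\end{proof}

\section{Proof of the Regret Bound for One-Bit Messages}\label{sec:pulse}

Under \pulse{}, the counts $x=(x_1,\dots,x_m)$ form a Markov chain with transition matrix $I+\beta\mathcal G+O(\beta^2)$, where the error is uniform over reward distributions. The generator $\mathcal G$ moves each agent on $j$
\[
\text{down at rate }\ell_j\quad(j>1),\qquad
\text{up at rate }\ell_j\,C\sum_kx_k\Gamma^{k-j-1}\quad(j<m).
\]
It is irreducible. Let $\pi$ be its stationary distribution.

\begin{lemma}\label{lem:gibbs}
As $C\to\infty$, the $\pi$-probability that all agents play $j$ tends to $\nu_j:=\ell_j^{-n}/\sum_k\ell_k^{-n}$, uniformly over $\ell\in[1,2]^m$.
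\end{lemma}

\begin{proof}
Implicit constants in this proof depend only on $n$ and $m$. The \emph{top} of a state is its largest occupied action. A state is \emph{tidy} if every agent is on the top or one step below it.

\emph{Untidy states are rare.} Let $D:=\sum_jx_j\max(\mathrm{top}-1-j,\,0)$, which is positive exactly in untidy states. It can increase only through a down move or an up move from the top. Such moves have total rate $O(1)$ and change $D$ by $O(1)$. In an untidy state, some agent at least two steps below the top moves up at rate at least $C\Gamma$, and this lowers $D$ by one. The drift of $D$ has mean zero under $\pi$, so
\[
\pi(\text{untidy})=O\big(1/(C\Gamma)\big)=O(C^{-n-1}).
\]

\emph{Flows across cuts.} Order the states lexicographically by their \emph{type} $(\mathrm{top},x_{\mathrm{top}})$. Moves that change the type have rate $O(C)$. So untidy states contribute $O(C^{-n})$ to the stationary flow across any cut between types. Let $a_{j,y}$ be the probability of the tidy state of type $(j,y)$, which has $y$ agents on $j$ and $n-y$ on $j-1$.

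Consider the cut just above $(j,y)$, where $j\ge2$ and $1\le y<n$. From tidy states, it is crossed
\begin{itemize}
\item downward only from $(j,y+1)$, at rate $(y+1)\ell_j$;
\item upward from $(j,y)$ by an agent entering $j$, at rate $y(n-y)\ell_{j-1}C+O(C/\Gamma)$;
\item upward from $(j,y')$ with $y'\le y$ by an agent entering $j+1$, at rate $O(C/\Gamma)$.
\end{itemize}
The flows in the two directions are equal. This first shows that $a_{j,y}=O(1/C)$ whenever $y<n$. The rates of order $C/\Gamma$ therefore carry flow $O(C^{-n})$, and we obtain
\begin{equation}\label{eq:cut1}
(y+1)\,\ell_j\,a_{j,y+1}=y(n-y)\,\ell_{j-1}C\,a_{j,y}+O(C^{-n}).
\end{equation}
The cut just above $(j-1,n)$ is crossed downward only from type $(j,1)$. It is crossed upward only from states with top $j-1$, at rate $O(C/\Gamma)$. Apart from consensus on $j-1$, those states have probability $O(1/C)$. Hence
\begin{equation}\label{eq:cut2}
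\ell_j\,a_{j,1}=n^2\ell_{j-1}\frac C\Gamma\,a_{j-1,n}+O(C^{-n}).
\end{equation}

\emph{Conclusion.} Combine~\eqref{eq:cut2} with~\eqref{eq:cut1} for $y=1,\dots,n-1$. Each error is multiplied by $O(C^{n-1})$, and $n^2\prod_{y=1}^{n-1}\frac{y(n-y)}{y+1}=n!$. Thus
\[
a_{j,n}=\frac{n!\,C^n}{\Gamma}\Big(\frac{\ell_{j-1}}{\ell_j}\Big)^na_{j-1,n}+O(1/C)
=\Big(\frac{\ell_{j-1}}{\ell_j}\Big)^na_{j-1,n}+O(1/C).
\]
Since $\sum_ja_{j,n}=1-O(1/C)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pulse}]
Let $*$ be a best action. We have
\[
\Delta_j=\ell_j-\ell_*\le2\ln\frac{\ell_j}{\ell_*}=\frac2n\ln\frac{\nu_*}{\nu_j}\le\frac2n\ln\frac1{\nu_j}.
\]
The entropy of $\nu$ is at most $\ln m$, so $\sum_j\nu_j\Delta_j\le(2\ln m)/n$.

Three approximations remain. First, Lemma~\ref{lem:gibbs} applies as $C\to\infty$. Second, for fixed $C$ the generators $\mathcal G$ form a compact family of irreducible generators, so the stationary law of the discrete chain tends to $\pi$ uniformly as $\beta\to0$. Third, for fixed small $\beta$, staying put and each single-agent move have probabilities bounded below independently of the rewards, so the chain converges to its stationary law uniformly. Since $R(T)=\sum_t\sum_j\Delta_j\E[p^t_j]$, we can choose $C$, then $\beta$, then $T_0$ so that the three errors add at most $(\ln m)/n$ to $R(T)/T$.

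Now consider a one-symbol protocol, in which an agent's move depends only on its own action and reward. Let $\rho$ be the largest probability of leaving an action, over all actions and binary rewards, and let $j$ attain it. Give $j$ Bernoulli rewards of mean $3/4$, and all other actions Bernoulli rewards of mean $1/4$. Suppose $R(T)<T/40$. Then $\sum_t\E[1-p^t_j]<T/20$, and in particular $T\ge2$. In~\eqref{eq:flow} we have $F^+_t\le\rho\,\E[1-p^t_j]$ and $F^-_t\ge\frac\rho4\E[p^t_j]$. Hence
\[
\bar p-\frac1m\le\rho\sum_tw_t\Big(\frac54\E[1-p^t_j]-\frac14\Big)\le\rho\Big(\frac T{16}-\frac T{16}\Big)=0 .
\]
This contradicts $\bar p>19/20$.
\end{proof}

\section{Proof of Consensus with Nine Symbols}\label{sec:relay}

Assume $10\le m\le K$ and $n\ge K^4$. Then $L\ge2$, $\beta L^2\le1$, $8L^2\le n$ and $\alpha\le1/(4m)$. Every move other than a reset has probability at most $\alpha$. Set
\[
t_0:=\lceil8m\ln n\rceil,\qquad t_1:=\lceil9(\ln n)/\beta\rceil .
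\]

\subsection{Gathering the Agents}

\begin{lemma}\label{lem:gather}
With probability $1-O(1/K)$, in round $t_0$ all agents are on $\{1,2,3\}$ and $1\le x_3\le n/4$.
\end{lemma}

\begin{proof}
Let $\mathcal E_t$ be the event that fewer than $n/(2m)$ non-reset moves occur before round $t$. By Markov's inequality, $\mathcal E_{t_0}$ fails with probability at most $2m\alpha t_0=O(1/K)$. Resets do not change $x_1$ or $x_3$. So on $\mathcal E_t$, both lie between $n/(2m)$ and $3n/(2m)\le n/4$.

Let $Z_t$ count the agents outside $\{1,2,3\}$. Each of them is at cyclic distance at least $3$ from action $1$ or from action $3$, and these two actions have colors of their own. On $\mathcal E_t$, each such agent therefore resets with probability at least $1/(2m)$. An agent leaves $\{1,2,3\}$ only from action $3$, either by leading or on hearing one of the $Z_t$ outside agents. Thus
\[
\E[Z_{t+1}\one_{\mathcal E_{t+1}}]\le\Big(1-\frac1{2m}+\alpha\Big)\E[Z_t\one_{\mathcal E_t}]+2\beta L .
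\]
It follows that $\E[Z_{t_0}\one_{\mathcal E_{t_0}}]\le ne^{-t_0/(4m)}+8m\beta L=O(1/K)$.
\end{proof}

\subsection{One Stage of the Relay}

We divide the rest of the run into stages $k=3,4,\dots$, with stage $3$ beginning in round $t_0$. At the start of stage $k$, all agents are on $\{k-2,k-1,k\}$ and $x_k\ge1$. In such a state, the color received identifies the sender's offset from the receiver, and nobody resets.

The stage ends in a \emph{launch} if some agent moves to $k+1$, or in a \emph{stop} if all agents are on $k$. A stop is permanent. The \emph{first part} of the stage consists of its rounds that begin with $x_{k-2}>0$, and the \emph{second part} consists of the remaining rounds. The stage has a \emph{fault} if
\begin{enumerate}
\item[(F1)] a launch occurs in the first part; or
\item[(F2)] at least $n/(2L)$ agents enter $k$ in the first part; or
\item[(F3)] one of the two parts lasts more than $t_1$ rounds; or
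\item[(F4)] more than one agent takes part in the launch.
\end{enumerate}
After a launch with no fault, stage $k+1$ begins with $x_{k+1}=1$.

\begin{lemma}\label{lem:fault}
From any starting state, a stage has a fault with probability $O(K^{-4})$.
\end{lemma}

\begin{proof}
\emph{(F1) and (F2).} During the first part nobody enters $k-2$, and each agent there leaves with probability at least $\alpha x_k/n$. The harmonic numbers satisfy $H_y-H_{y'}\ge(y-y')/y$ for $y'\le y$. So $H_{x_{k-2}}$ falls by at least $\alpha x_k/n$ per round in expectation. Since $H_n\le2\ln n$,
\[
\E\Big[\sum_{t\in\text{first part}}\frac{x^t_k}{n}\Big]\le\frac{2\ln n}{\alpha}.
\]
In one round, a launch has probability at most $2\beta Lx_k/n$. The expected number of agents entering $k$ is at most $\beta x_k+2\beta L\le3\beta Lx_k$. As $\beta(\ln n)/\alpha=K^{-5}$, (F1) has probability at most $4LK^{-5}$. By Markov's inequality, (F2) has probability at most $12L^2K^{-5}$.

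\emph{(F3).} Let $y:=x_{k-1}+x_k$ in the first part and $y:=x_k$ in the second, so $y\ge1$. Each of the other $n-y$ agents joins these $y$ agents independently with probability at least $\beta y/n$, and none of the $y$ leaves before a launch. For $Y\sim\mathrm{Bin}(n-y,\beta y/n)$ and $Y'\sim\mathrm{Bin}(n-y-1,\beta y/n)$, Jensen's inequality gives
\[
\E\Big[\frac ny-\frac n{y+Y}\Big]=\beta(n-y)\,\E\Big[\frac1{y+1+Y'}\Big]\ge\frac\beta3\cdot\frac{n-y}y .
\]
So the potential $(n-y)/y$, set to zero once the part ends, shrinks in expectation by a factor $1-\beta/3$ per round. It lies in $[1/n,n]$ while the part continues. Hence a part lasts more than $t$ rounds with probability at most $n^2e^{-\beta t/3}$. This is at most $1/n$ for $t=t_1$.

\emph{(F4).} Given the state and the rewards, the number of launching agents is binomial with mean at most $2\beta L$. Conditioned on being positive, it exceeds $1$ with probability at most $2\beta L$.

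All of these bounds are $O(K^{-4})$.
\end{proof}

\begin{lemma}\label{lem:stop}
If the second part of stage $k$ begins with $x_k=y$, then
\[
e^{-(L\ell_k+1)(1-y/n)}\ \le\ \Pr[\text{the stage ends in a stop}]\ \le\ e^{-(L\ell_k-1)(1-y/n)} .
\]
\end{lemma}

\begin{proof}
Write $\ell:=\ell_k$. Consider a round with $x$ agents on $k$ and $n-x$ on $k-1$, and put
\[
h:=\beta L\,x(n-x)/n^2\le1/(4L).
\]
Given the reward $g$ of action $k$, each agent on $k$ launches independently with probability $(2-g)h/x$. The probability of no launch is thus $P_0=\E[(1-(2-g)h/x)^x]$. It lies between $1-\ell h$ and $1-\ell h+2h^2$, so
\[
e^{-\ell h-4h^2}\le P_0\le e^{-\ell h+2h^2}.
\]
The number $Y\sim\mathrm{Bin}(n-x,\beta x/n)$ of followers is independent of the rewards and of the launch, and its mean is $nh/L$. For $\lambda_+:=\ell+1/L$, Jensen's inequality gives
\[
P_0\,\E[e^{\lambda_+LY/n}]\ge e^{h(1/L-4h)}\ge1 .
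\]
For $\lambda_-:=\ell-1/L\in[0,2]$, we use $\E[e^{zY}]\le\exp((z+z^2)\E Y)$, valid for $0\le z\le1$, to get
\[
P_0\,\E[e^{\lambda_-LY/n}]\le e^{h(-1/L+2h+4L/n)}\le1 .
\]
Hence $\one\{\text{no launch so far}\}\exp(-\lambda L(1-x_k/n))$ is a bounded submartingale for $\lambda=\lambda_+$ and a bounded supermartingale for $\lambda=\lambda_-$. By the proof of Lemma~\ref{lem:fault}, the second part ends almost surely. At that time both processes equal the indicator of a stop, and optional stopping gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}

We count the failure of Lemma~\ref{lem:gather} as a fault too. Let $v_k$ be the probability that the second part of stage $k$ begins with no earlier fault. Let $z_k$ be the probability that this happens and the stage then ends in a stop. The sequence $v_k$ is non-increasing, and $\sum_kz_k\le1$.

With no earlier fault, the second part begins with $x_k\le n/2$ if $k=3$, and with $x_k\le1+n/(2L)\le n/L$ if $k\ge4$. Lemma~\ref{lem:stop} therefore gives
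\begin{equation}\label{eq:stop}
v_ke^{-L\ell_k-1}\le z_k\le e^{3-L/2}\quad(k\ge3),
\qquad
z_k\le v_ke^{3-L\ell_k}\quad(k\ge4).
\end{equation}

\paragraph{The relay stops quickly}
Each second part ends in a stop with conditional probability at least $e^{-2L-1}=1/(eK^2)$. So the first $K^3$ stages pass with neither a stop nor a fault with probability at most $e^{-K/e}$. By Lemmas~\ref{lem:gather} and~\ref{lem:fault}, a fault occurs by the end of these stages with probability $O(1/K)$. Hence, with probability $1-O(1/K)$, the relay stops with no fault by round
\[
\tau:=t_0+2K^3t_1=O(K^{11}\log^3n).
\]

\paragraph{The relay stops at a good action}
Fix a best action and another action $j$. The first stage at $j$ has $z_k\le e^{3-L/2}$. Each later stage $k$ at $j$ is preceded by a stage $k'\in(k-m,k)$ at the best action, and different $k$ give different $k'$. Since $v_k\le v_{k'}$, the bounds~\eqref{eq:stop} give $z_k\le e^{4-L\Delta_j}z_{k'}$. Summing over $k$,
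\[
\Pr[\text{the relay stops at $j$ with no fault}]\le e^{3-L/2}+e^{4-L\Delta_j}\le75K^{-\Delta_j/2}.
\]
A union bound over $j$ proves (a).

For (b), let $X$ equal $\Delta_j$ if the relay stops at $j$ with no fault, and $0$ if there is no such stop. The last display gives $\Pr[X>\delta]\le75me^{-L\delta/2}$, so
\[
\E[X]\le\int_0^\infty\min\big(1,\,75me^{-L\delta/2}\big)\,d\delta=\frac{2(1+\ln(75m))}{L}.
\]
Every round $t\ge\tau$ thus has expected regret at most $\E[X]+O(1/K)=O(\log m/\log K)$. The earlier rounds contribute at most $\tau$. \qed

\end{document}
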